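# Independent Rules, Lattices and the Weight of Conflict

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper determines which belief functions on a finite frame are generated by independent numerical rules, conditioned on consistency, when rules need not allow contraposition, certain rules are permitted, and the frame may not be refined. They are those whose focal sets, together with the empty set, form a lattice under inclusion. Each has a unique canonical decomposition into rules, which extends Shafer's and needs neither negative masses nor dependent sources. The cost is conflict. Among mass functions on $n$ elements whose values on the non-empty sets are within a factor $R\ge2$ of each other, the weight of conflict needed for exact representation is, in the worst case, asymptotic to $3^{n+1}\log R/(8\sqrt{\pi n})$.*

## 1. Introduction

A belief function is easiest to justify when it comes from independent sources, each of which is either reliable or uninformative. If every source asserts a proposition, we get the separable support functions, which have a canonical decomposition into their sources [Shafer, 76]. Many belief functions are not separable, and there have been several attempts to account for them.

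Shafer obtains every belief function with a greatest focal set by placing the sources on a finer frame. [Smets, 95] keeps the frame and decomposes uniquely every belief function that gives the frame positive mass, but some components have negative masses. The same is true of the version for lattices in [Grabisch, 09]. [Dubois, Faux and Prade, 20] read these components as prejudices, acting through a separate operation of retraction. [Pichon, 18] avoids negative masses by making the sources dependent.

In [Wilson, 90, section 2.3] a source may instead supply an *inference rule*. This was introduced to block contraposition, but it also changes which belief functions can arise, and it does not seem to have been asked which these are.

This paper shows that the answer depends only on the ordering of the focal sets. In particular, every mass function that is positive on all non-empty sets comes from independent sources, with ordinary probabilities, on the given frame. We then ask how strongly those sources must conflict. This matters because the running time of the Monte-Carlo algorithm for belief is exponential in the weight of conflict [Wilson, 91].

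Section 2 sets out the framework. Section 3 concerns representation: 3.1 gives the lattice condition, 3.2 the canonical decomposition, and 3.3 treats nearly certain rules. Section 4 concerns conflict: 4.1 turns rule bases into network flows, 4.2 solves the resulting extremal problem, and 4.3 finds the worst case. Section 5 shows how the cost changes with fewer kinds of rule, or with extra symbols.

## 2. Rules as Sources of Evidence

### 2.1 The Framework

Propositions are subsets of a finite frame $\Theta$. A *rule base* is a finite list of rules $A/C$, read 'if $A$ is known, deduce $C$', each with a reliability $\alpha\in(0,1]$. A rule is *certain* if $\alpha=1$. Its *weight* is $-\log(1-\alpha)$, with natural logarithms, and weight 0 will mean that the rule is absent.

Two kinds of rule have names. An *assertion* $\Theta/C$ is a simple support function, and facts are certain assertions. A *veto* $A/\emptyset$ says that any reasoning which establishes $A$ has gone wrong. Since it does not allow contraposition, it differs from the assertion of $\Theta\setminus A$.

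A set $X$ *violates* $A/C$ if $X\subseteq A$ and $X\not\subseteq C$. Given a set $\sigma$ of rules, start with $X=\Theta$ and replace $X$ by $X\cap C$ as long as $X$ violates some $A/C\in\sigma$. Call the result $K_\sigma$. A set violating no rule of $\sigma$ stays inside $X$ at every step, so

$$K_\sigma\text{ is the largest set violating no rule of }\sigma.$$

In particular $K_\sigma$ shrinks as $\sigma$ grows. It is the set of models of the theory written $\mathrm{Th}^\sigma(W)$ in [Wilson, 90].

Let each rule be reliable independently with its probability $\alpha$, and let $K=K_\sigma$ where $\sigma$ is the set of reliable rules. If $Z=\Pr(K\ne\emptyset)$ is positive, the base *generates* the mass function

$$m(X)=\Pr(K=X)/Z\qquad(X\neq\emptyset).$$

Then $\mathrm{Bel}(A)=\sum_{\emptyset\ne X\subseteq A}m(X)$ is Wilson's belief under the probability function $\mathrm P^{DS}$. The sets of positive mass are *focal*, and $m$ is *full* if every non-empty set is focal. The *weight of conflict* of the base is $-\log Z$.

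### 2.2 The Probability of a State of Knowledge

Let $\sigma_X$ consist of the rules $A/C\in\sigma$ with $C\supseteq X$, and put

$$q(X)=\prod_{\text{rules violated by }X}(1-\alpha),\qquad r(X)=\Pr(K_{\sigma_X}=X).$$

The following is the analogue of the usual formula for a component of a random graph [Gilbert, 59].

**Lemma 1:** $K_\sigma=X$ if and only if $K_{\sigma_X}=X$ and $X$ violates no rule of $\sigma$. Hence $\Pr(K=X)=q(X)\,r(X)$.

*Proof.* If $K_\sigma=X$, then $X$ violates no rule of $\sigma$, and every rule used in reaching $X$ has a conclusion containing $X$. So $K_{\sigma_X}=X$. Conversely, the two conditions give $X\subseteq K_\sigma\subseteq K_{\sigma_X}=X$. They concern disjoint sets of rules, so are independent. ∎

## 3. The Belief Functions Generated by Rules

### 3.1 The Lattice Condition

Let $\mathcal F$ be the family of focal sets of a mass function $m$, and let $\mathcal L=\mathcal F\cup\{\emptyset\}$, ordered by inclusion.

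**Theorem 1:**

(i) $m$ is generated by some rule base if and only if $\mathcal L$ is a lattice.

(ii) $m$ is generated by a rule base whose only certain rules are facts if and only if $\mathcal L$ has a greatest element and is closed under intersection.

In (i) the meet $X\wedge Y$ may be smaller than $X\cap Y$.

*Proof of necessity.* Let $\gamma$ be the set of certain rules. The focal sets are the non-empty $K_\sigma$ with $\sigma\supseteq\gamma$, so $K_\gamma$ is the greatest of them.

Take focal sets $X=K_\sigma$ and $Y=K_\tau$, with $\sigma,\tau\supseteq\gamma$, and put $\upsilon=\gamma\cup\sigma_X\cup\tau_Y$. Then $K_\upsilon\in\mathcal L$, and $K_\upsilon\subseteq X\cap Y$ by Lemma 1. Suppose $V\subseteq X\cap Y$ is focal. Being focal, it violates no rule of $\gamma$. It lies inside the conclusion of every rule in $\sigma_X\cup\tau_Y$, so violates none of these either. Hence $V\subseteq K_\upsilon$, and $K_\upsilon$ is the greatest lower bound of $X$ and $Y$ in $\mathcal L$. A finite ordered set with meets and a greatest element is a lattice.

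If $\gamma$ consists of facts, then $X\cap Y$ itself violates no rule of $\upsilon$, so $X\cap Y=K_\upsilon\in\mathcal L$. ∎

Sufficiency follows from Theorem 2 below.

Thus every full mass function is generated by rules. On the other hand, when $\Theta=\{1,2,3,4\}$, no rule base has exactly the focal sets $\Theta$, $\{1,2,3\}$, $\{1,2,4\}$, $\{1\}$ and $\{2\}$, although sources on a finer frame can produce them.

### 3.2 A Canonical Decomposition

Suppose $\mathcal L$ is a lattice with greatest element $T$, and let $\mathcal F'=\mathcal F\setminus\{T\}$. The *skeleton* of $\mathcal L$ consists of the fact $\Theta/T$ and the certain rules

$$(X\cap Y)\,/\,(X\wedge Y)\qquad(X,Y\in\mathcal F,\ \ X\cap Y\ne X\wedge Y).$$

It depends only on the focal sets. If $\mathcal L$ is closed under intersection it is just the fact $\Theta/T$.

**Definition:** A *canonical base* over $\mathcal L$ consists of the skeleton and, for each $X\in\mathcal F'$, at most one uncertain rule, which is either the assertion $\Theta/X$ or the veto $X/\emptyset$.

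**Theorem 2:** If $\mathcal L$ is a lattice then exactly one canonical base over $\mathcal L$ generates $m$.

*Proof.* To begin with, allow each $X\in\mathcal F'$ both an assertion of finite weight $s_X\geq0$ and a veto of finite weight $v_X\geq0$.

No member of $\mathcal L$ violates a rule of the skeleton, and the skeleton deduces $X\wedge Y$ from $X$ and $Y$. So the skeleton and the reliable assertions lead exactly to the meet of the asserted sets, the empty meet being $T$. The vetoes either leave this set alone or replace it by $\emptyset$. Hence $K\in\mathcal L$.

In the same way, for $X\in\mathcal F$, $r(X)$ is the probability that the reliably asserted sets containing $X$ have meet $X$. It does not depend on the $v_Y$, and $r(T)=1$. The set $X$ violates the assertion of $Y$ when $X\not\subseteq Y$, and the veto of $Y$ when $X\subseteq Y$. Since $q(T)>0$, Lemma 1 shows that the base generates $m$ if and only if

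$$\frac{m(X)}{m(T)}=r(X)\,\exp\sum_{Y\in\mathcal F',\,Y\supseteq X}(s_Y-v_Y)\qquad\text{for all }X\in\mathcal F'.\tag{1}$$

Let $u_X$ be the probability that the reliably asserted sets *strictly* containing $X$ have meet $X$. Then $r(X)=1-e^{-s_X}(1-u_X)$, and (1) becomes

$$e^{-v_X}\,(e^{s_X}-1+u_X)=h_X,\qquad\text{where}\quad h_X=\frac{m(X)}{m(T)}\exp\sum_{Y\in\mathcal F',\,Y\supsetneq X}(v_Y-s_Y).\tag{2}$$

Both $u_X\ge0$ and $h_X>0$ depend only on the weights of strict supersets of $X$, so we can work downwards through $\mathcal F'$. In a canonical base $s_Xv_X=0$. The left side of (2) then exceeds $u_X$ exactly when $s_X>0$, and (2) has exactly one solution:

- if $h_X>u_X$, assert $X$ with odds $\alpha/(1-\alpha)=h_X-u_X$;
- if $h_X<u_X$, veto $X$ with reliability $1-h_X/u_X$;
- if $h_X=u_X$, use no rule for $X$.

This proves existence and uniqueness, and completes the proof of Theorem 1. ∎

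The decomposition is explicit. Summing over the possible meets gives

$$u_X=1-\sum_{Y\in\mathcal F,\,Y\supsetneq X}r(Y)\prod_{V\in\mathcal F',\ V\supsetneq X,\ V\not\supseteq Y}e^{-s_V},$$

so the reliabilities are found with a number of arithmetic operations polynomial in $|\mathcal F|$.

It also extends Shafer's decomposition. Given a base of assertions, intersect their conclusions with $T$, merge repetitions, and discard the uncertain ones whose conclusion is $T$ or $\emptyset$. What remains, with the fact $\Theta/T$, is Shafer's canonical decomposition. It is a canonical base in our sense, so it is the one given by Theorem 2.

The number $|\mathcal F|-1$ of uncertain rules cannot in general be reduced. The masses are rational functions over $\mathbb Q$ of the reliabilities, so this many are needed whenever the ratios $m(X)/m(T)$, $X\in\mathcal F'$, are algebraically independent.

Reweighting outcomes by conditioning on independent constraints, as the vetoes do, is a familiar device in probabilistic logic programming (see [Fierens et al., 15]). A veto, however, cannot single out one state of knowledge: it acts equally on all stronger states. Equation (1) shows that the assertions can make up for this.

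### Example

Let $\Theta=\{1,2,3\}$. Give mass $3/10$ to each of $\Theta$, $\{1,2\}$ and $\{1,3\}$, and mass $1/10$ to $\{1\}$. For each two-element focal set, $h=1$ and $u=0$, so it is asserted with reliability $1/2$. For $\{1\}$ we get $h=1/12$ and $u=1/4$, so it is vetoed with reliability $2/3$.

Smets' decomposition has the same two assertions, followed by a component with mass $-1/5$ on $\{1\}$. Here that component is replaced by an ordinary third source, which objects to the conclusion that the first two reach together.

### 3.3 Nearly Certain Rules

In [Wilson, 90] a default logic is obtained by letting the reliabilities tend to 1 in such a way that every belief tends to 0 or 1. Without this last requirement, high reliability places no restriction on belief.

**Theorem 3:** If $\mathcal L$ is a lattice and $\epsilon>0$, then $m$ is generated by a base in which every reliability exceeds $1-\epsilon$.

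*Proof.* Take $s_X=\mu\ge1$ for all $X\in\mathcal F'$. This fixes each $r(X)$, with $1-e^{-1}\le r(X)\le1$. On taking logarithms, (1) is a triangular linear system for the differences $s_Y-v_Y$, with a solution bounded independently of $\mu$. For large $\mu$, all the $v_Y$ are therefore large too. ∎

Full mass functions are dense, so every belief function on $\Theta$ is a limit of beliefs generated by one fixed list of assertions and vetoes, with all reliabilities tending to 1.

## 4. The Cost in Conflict

From now on $n=|\Theta|\geq 2$ and $m$ is full. Let $\mathrm{Con}(m)$ be the infimum of the weights of conflict of *all* rule bases on $\Theta$ that generate $m$.

### 4.1 Rule Bases as Flows

It is convenient to describe a state $X$ by the set $x=\Theta\setminus X$ of possibilities it excludes, and to write $m(x)$, $q(x)$, $r(x)$ accordingly. Reasoning then starts at $x=\emptyset$, and $x=\Theta$ is the contradiction.

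Replacing $A/C$ by $A/(A\cap C)$ and deleting rules $A/A$ changes no $K_\sigma$. Taking complements, every rule is then a pair $(a,c)$ with $a\subsetneq c$. It is violated by $x$ when $a\subseteq x$ and $c\not\subseteq x$. We say it is *inside* $x$ when $c\subseteq x$, so that $r(x)$ is the probability that the reliable rules inside $x$ lead from $\emptyset$ to $x$.

In a base generating $m$, no such rule is certain, because the focal state $a$ violates $(a,c)$. Repetitions of a rule can be merged by adding weights. The base is therefore a *flow*: an assignment of a finite weight $\lambda(a,c)\ge0$ to each pair $a\subsetneq c$. For $y\ne\Theta$, its net inflow is

$$t(y)=\sum_a\lambda(a,y)-\sum_c\lambda(y,c).$$

In the sum of $t(y)$ over $y\subseteq x$, the rules inside $x$ cancel and the rules violated by $x$ remain. So

$$\log q(x)=\sum_{y\subseteq x}t(y).\tag{3}$$

Put $\rho=-\log r$, so that $\rho\geq0$ and $\rho(\emptyset)=0$. By Lemma 1, a base generating $m$ satisfies

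$$\sum_{y\subseteq x}t(y)=\log Z+\log m(x)+\rho(x)\qquad(x\ne\Theta).\tag{4}$$

A *complex* is a non-empty family $D$ of proper subsets of $\Theta$ that is closed under taking subsets. For a function $f$ on the proper subsets, write

$$\hat f(y)=\sum_{z\subseteq y}(-1)^{|y\setminus z|}f(z),\qquad D[f]=\sum_{y\in D}\hat f(y).$$

Here $\hat f$ is the Möbius inverse of $f$, and $D[1]=1$.

We use the feasibility theorem of [Gale, 57]: in a finite directed graph with unlimited capacities, prescribed net inflows summing to zero are attained by a non-negative flow if and only if their sum is at most zero on every vertex set that no arc enters. Letting the vertex $\Theta$ take up the balance, this gives:

> A function $t$ on the proper subsets is the net inflow of a flow if and only if $\sum_{y\in D}t(y)\le0$ for every complex $D$.

**Theorem 4:** Let $m$ be full.

(i) Every base generating $m$ satisfies $-\log Z\ge D[\log m]+D[\rho]$ for every complex $D$.

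(ii) $\mathrm{Con}(m)\le\max_D D[\log m]+n\log(2n4^n)+1$.

*Proof.* (i) By (4), $\log Z+D[\log m]+D[\rho]=\sum_{y\in D}t(y)\le0$.

(ii) Let $\Phi=\max_DD[\log m]$, and let $t_0$ be the Möbius inverse of $\log m-\Phi$. By Gale's theorem some flow has net inflow $t_0$.

Add to this flow an assertion $(\emptyset,y)$ of weight $\mu_y$ for each non-empty proper subset $y$, where $\mu_y=\log(2n4^n)$ for singletons and $\mu_y=2^{-n}$ otherwise. Let $\rho$ belong to the resulting base. The singleton assertions alone give

$$r(x)\ge\Big(1-\frac1{2n4^n}\Big)^n,$$

so $0\le\rho\le4^{-n}$ and $|\hat\rho(y)|\le2^{-n}\le\mu_y$.

Now add, for each such $y$, a veto $(y,\Theta)$ of weight $\mu_y-\hat\rho(y)\ge0$. Vetoes are inside no proper subset, so $\rho$ does not change. Put $M=\sum_y\mu_y$. The net inflow is now $t_0(y)+\hat\rho(y)$ at $y\ne\emptyset$, and $t_0(\emptyset)-M$ at $\emptyset$. Since $\hat\rho(\emptyset)=0$, (3) gives

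$$\log q=\log m-\Phi+\rho-M.$$

Hence $q\,r=e^{-\Phi-M}m$. The base generates $m$ with weight of conflict $\Phi+M$, and $M\le n\log(2n4^n)+1$. ∎

### 4.2 The Extremal Complexes

Exchanging the order of summation,

$$D[f]=\sum_{z\neq\Theta}\chi_D(z)f(z),\qquad\text{where}\quad\chi_D(z)=\sum_{y\in D,\ y\supseteq z}(-1)^{|y\setminus z|}.$$

For $0\le k<n$ let $D_k=\{y:|y|\le k\}$. If $|z|=j\le k$ then

$$\chi_{D_k}(z)=\sum_{i=0}^{k-j}(-1)^i\binom{n-j}{i}=(-1)^{k-j}\binom{n-j-1}{k-j},$$

and $\chi_{D_k}(z)=0$ if $|z|>k$. So the sum of the $|\chi_{D_k}(z)|$ is

$$S(n,k)=\sum_{j=0}^k\binom nj\binom{n-j-1}{k-j}=\binom nk\sum_{j=0}^k\binom kj\frac{n-k}{n-j}.\tag{5}$$

Sharp bounds for a single Möbius coefficient of a monotone function are given in [Grabisch and Miranda, 15]. We need to bound a sum of absolute values, and use the chain-counting method of [Lubell, 66].

**Lemma 2:** For every complex $D$, $\sum_z|\chi_D(z)|\le\max_kS(n,k)$. As $n\to\infty$,

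$$\max_kS(n,k)\sim\frac{3^{n+1}}{4\sqrt{\pi n}},$$

and $S(n,k)$ has this same asymptotic value whenever $k=2n/3+O(1)$.

*Proof.* Call $(y,i)$ a *boundary pair* if $y\in D$ and $y\cup\{i\}\notin D$. Fix $z\ne\Theta$ and $i\notin z$. In the sum defining $\chi_D(z)$, match each $y$ not containing $i$ with $y\cup\{i\}$. The terms cancel unless $(y,i)$ is a boundary pair. Averaging over $i\notin z$ gives

$$|\chi_D(z)|\le\frac{\#\{\text{boundary pairs }(y,i):y\supseteq z\}}{n-|z|}.$$

If $e_k$ is the number of boundary pairs with $|y|=k$, it follows that

$$\sum_z|\chi_D(z)|\le\sum_ke_k\sum_{j=0}^k\binom kj\frac1{n-j}=\sum_k\frac{e_k}{\binom nk(n-k)}\,S(n,k).$$

A uniformly random maximal chain from $\emptyset$ to $\Theta$ leaves $D$ exactly once. It uses a given step from level $k$ with probability $1/\big(\binom nk(n-k)\big)$. The coefficients of the $S(n,k)$ therefore sum to 1, which proves the inequality.

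By (5),

$$S(n,k)=3^n\,p_k\;\mathbb E\frac{n-k}{n-J},\qquad p_k=\binom nk\Big(\frac23\Big)^k\Big(\frac13\Big)^{n-k},$$

where $J$ is binomial with parameters $k$ and $1/2$. The expectation is at most 1, and tends to $1/2$ uniformly for $|k-2n/3|\le n^{2/3}$. Outside that range $p_k=o(n^{-1/2})$. By Stirling's formula the largest $p_k$ is asymptotic to $3/(2\sqrt{\pi n})$, as is $p_k$ for $k=2n/3+O(1)$. ∎

### 4.3 The Worst Case

Let $\mathcal M(n,R)$ be the set of full mass functions on $n$ elements with $m(x)\le R\,m(y)$ for all states $x,y\neq\Theta$. It contains the *parity function* $m_{n,R}$, whose mass is proportional to $R$ when $|x|$ is odd and to 1 when $|x|$ is even.

**Theorem 5:** As $n\to\infty$, uniformly in $R\ge2$,

$$\sup_{m\in\mathcal M(n,R)}\mathrm{Con}(m)\ \sim\ \mathrm{Con}(m_{n,R})\ \sim\ \frac{3^{n+1}}{8\sqrt{\pi n}}\,\log R.$$

The difficulty in the lower bound is the term $D[\rho]$ of Theorem 4(i), which depends on the base and might cancel $D[\log m]$. The next lemma rules this out. It shows that the masses of the states excluding at most three possibilities already force every large state to be almost surely derivable.

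**Lemma 3:** There is an absolute constant $B$ such that, for $R\ge2$, every base generating $m_{n,R}$ has $\rho(x)\le B\,2^{-|x|}$ for all $x\ne\Theta$.

*Proof.* Write $L=\log R$. Möbius inversion of (4) gives

$$t(y)=(-2)^{|y|-1}L+\hat\rho(y)\qquad(y\neq\emptyset,\Theta).\tag{6}$$

The only rule inside $\{i\}$ is $(\emptyset,\{i\})$. Let its weight be $\lambda_i$. Then

$$\lambda_i\ge t(\{i\})=L-\log(1-e^{-\lambda_i}),$$

so $e^{\lambda_i}\ge R+1\ge3$, and the rule has reliability at least $2/3$. These rules alone give

$$0\le\rho(x)\le|x|\log\tfrac32\le\tfrac35|x|L,\tag{7}$$

the last step because $(3/2)^5<2^3$. By (6) and (7),

$$t(y)\ge0\ \text{ if }|y|=1,\qquad t(y)\ge-4L\ \text{ if }|y|=2,\qquad t(y)\ge4L-3\cdot\tfrac65L=\tfrac25L\ \text{ if }|y|=3.$$

Now let $x\neq\Theta$ have size $j\ge62$, and let $w\subsetneq x$. Put

$$G=\{y\subseteq x:\ |y|\le3,\ y\not\subseteq w\}.$$

A rule $(a,c)$ with $c\in G$ and $a\notin G$ has $a\subseteq w$. It is therefore inside $x$ and violated by $w$. The total weight of these rules is the flow entering $G$, which is at least $\sum_{y\in G}t(y)$.

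Let $N\ge j-1$ be the number of two-element sets in $G$. Each lies in $j-2$ three-element sets of $G$, and each three-element set contains at most three of them. Hence

$$\sum_{y\in G}t(y)\ge NL\Big(\frac25\cdot\frac{j-2}3-4\Big)\ge4(j-1)L\ge3j\log2.$$

So with probability at most $8^{-j}$, $w$ violates no reliable rule inside $x$.

If the reliable rules inside $x$ fail to reach $x$, they stop at some $w\subsetneq x$ that violates none of them. Thus $1-r(x)\le2^j8^{-j}=4^{-j}$, which gives $\rho(x)\le2^{-j}$. For $|x|<62$ use $\rho(x)\le|x|\log\frac32$. ∎

*Proof of Theorem 5.* Again let $L=\log R$. If $m\in\mathcal M(n,R)$, there is a number $b\le0$ with $|\log m(x)-b|\le L/2$ for all $x\neq\Theta$. By Lemma 2,

$$D[\log m]=b+D[\log m-b]\le\tfrac12L\max_kS(n,k).$$

Theorem 4(ii) adds only $O(n^2)$ to this, which proves the upper bound.

For the lower bound take any base generating $m_{n,R}$. Choose $k$ odd with $|k-2n/3|\le1$, and put $S=S(n,k)$. For $|z|\leq k$, the coefficient $\chi_{D_k}(z)$ is positive when $|z|$ is odd and negative when $|z|$ is even. These coefficients sum to 1, so the positive ones sum to $(S+1)/2$. The initial state $x=\emptyset$ has mass at least $1/(2^nR)$. Hence

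$$D_k[\log m_{n,R}]\ge\tfrac12(S+1)L-\log(2^nR).$$

By Lemma 3 and the terms of (5),

$$|D_k[\rho]|\le B\binom nk\sum_{j=0}^k\binom kj2^{-j}=B\binom nk\Big(\frac32\Big)^k\le B\Big(\frac52\Big)^n.$$

Theorem 4(i) now gives

$$-\log Z\ge\tfrac12(S-1)L-n\log2-B(5/2)^n.$$

Since $L\ge\log2$, Lemma 2 completes the proof. ∎

The Monte-Carlo algorithm of [Wilson, 91] makes on average $1/Z$ draws for each consistent sample. For the parity function with $R=2$, this number is doubly exponential in $n$, whichever rule base on $\Theta$ is used to generate it.

## 5. Fewer Kinds of Rule, or More Symbols

By Theorem 2, assertions and vetoes suffice to generate every full mass function. The other rules still have a use: for the parity function they lower the weight of conflict by a factor of order $\sqrt n$.

**Theorem 6:** Uniformly in $R\ge2$, the least weight of conflict of a base of assertions and vetoes generating $m_{n,R}$ is asymptotic to $\frac14\,3^n\log R$. The canonical base attains this asymptotic value.

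*Proof.* In such a base, all flow into a proper subset comes from $\emptyset$. So

$$-t(\emptyset)\ge\sum_{y\ne\emptyset,\Theta}\max(t(y),0),$$

with equality for the canonical base. Lemma 3 gives $|\hat\rho(y)|\le B(3/2)^{|y|}$. By (6), the right side is therefore within $B(5/2)^n$ of

$$\sum_{y\ne\Theta,\ |y|\text{ odd}}2^{|y|-1}\log R=\Big(\frac{3^n}4+O(2^n)\Big)\log R.$$

Finally, (4) at $x=\emptyset$ shows that $-\log Z$ is within $\log(2^nR)$ of $-t(\emptyset)$. ∎

Adding symbols to the language, as is done for defaults in [Wilson, 90, section 3.3.2], has a much larger effect.

**Theorem 7:** Every $m\in\mathcal M(n,R)$ is the marginal on $\Theta$ of a mass function generated on $\Theta\times\{0,1\}^n$ with weight of conflict at most $n\log(4\cdot3^nR)$.

*Proof.* We return to the notation of Section 2. Let $\delta=1/(3^nR)$ and $p=\delta/(1+\delta)^2$. Assert each of the two values of each new bit with reliability $1/(1+\delta)$. Each complete bit string is then obtained with probability $p^n$. A consistent but incomplete string is obtained with probability $p^n\beta$, where

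$$\beta=(2+\delta)^n-2^n\le3^n\delta=1/R.$$

Identify the strings with the subsets $X$ of $\Theta$. Let $U_X$ be the proposition that the bits spell $X$, and let $m^*$ be the largest mass. Add the certain rules $U_X/(X\times\{0,1\}^n)$. For each non-empty $X$, add a veto on $U_X$ which is unreliable with probability $m(X)/m^*$ if $X\ne\Theta$, and with probability $m(\Theta)/m^*-\beta\ge0$ if $X=\Theta$.

An incomplete string triggers none of these rules, and gives a state with projection $\Theta$. So for every non-empty $X$, the probability that $K$ projects to $X$ is $p^nm(X)/m^*$. The marginal is $m$, and $Z\ge p^n\ge(\delta/4)^n$. ∎

## 6. Concluding Comments

Rules that do not allow contraposition remove every numerical restriction that separability places on a belief function, leaving only the lattice condition on its focal sets. Smets' decomposition covers some mass functions that fail this condition, and Theorem 1 shows that no independent rules on the same frame can account for those. When the condition holds, his 'reasons not to believe' can be supplied by ordinary independent sources. For full mass functions extra symbols are never necessary, but Theorems 5 and 7 show that doing without them can raise the weight of conflict from polynomial to exponential in $n$.

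Two questions remain. Our lower bounds concern exact representation, and we do not know how much conflict is needed if a fixed additive error in belief is allowed. It would also be useful to characterise the belief functions that rules can generate with no conflict at all.
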